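# One More Pivot than the Dimension: Sparse Riemannian Coordinate Descent on Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-wise coordinate descent on the Stiefel manifold $\mathrm{St}(n,p)$ rotates two rows at a time. It visits all $n(n-1)/2$ row pairs, although the manifold has dimension only $d=np-p(p+1)/2$. We ask how many pairs can be discarded permanently. Discarding even one creates, for some objective, a non-critical point at which the algorithm stalls. We show that a single random change of basis removes this obstruction. For $p\le n-2$ and every smooth objective, in almost every orthonormal basis, an explicit set of $d+1$ pairs leaves no such point anywhere on the manifold. No set of $d$ pairs has this property. On the sphere, the sets that work are exactly the 1-tough graphs. We also give sparse sets for the Grassmann, hyperbolic and symplectic manifolds, and prove global convergence in the Stiefel and Grassmann cases.

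## 1. Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\quad X\in\mathcal M, \tag{1}$$

where $\mathcal M$ is the Stiefel manifold $\mathrm{St}(n,p)=\{X:X^\top X=I_p\}$ or one of its relatives. The Riemannian coordinate descent (RCD) method of Han et al. (2024) solves (1) by repeatedly choosing a pair of rows, which we call a *pivot*, and rotating them. An update is exactly feasible and costs $O(p)$ operations.

There are $\binom n2$ pivots for fewer than $np$ degrees of freedom. A sweep therefore costs $O(n^2p)$ operations, against $O(np^2)$ for a QR retraction, and each row must interact with every other row. Han et al. (2024) note the redundancy. In one experiment on the hyperboloid they keep only $n-1$ pivots, but their analysis needs the selected directions to span the tangent space throughout the region containing the iterates. The recent cyclic method of Xu (2026) also uses all pairs, and identifies their number as the reason a sweep is expensive.

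This raises a question: *which fixed sets of pivots are enough, and how small can they be?*

Matching the dimension is not enough. Take $f(x)=x^\top Ax$ on the unit sphere of $\mathbb R^3$, with $A$ symmetric, and keep the pivots $(1,2)$ and $(2,3)$. They span the tangent plane almost everywhere. Yet both coordinate derivatives vanish at $x\propto(a_{23},0,-a_{12})$, which for almost every $A$ is not an eigenvector. We show that such robust failures occur for every set of $\dim\mathrm{St}(n,p)$ pivots when $p\le n-2$, and that one more pivot can eliminate them. Our contributions are as follows.

- We prove a dichotomy on the Stiefel manifold. A pivot set either detects stationarity for *every* smooth objective in almost every basis, or fails on an open set of objectives (Theorem 3.3).
- For $p\le n-2$, the smallest sets of the first kind have exactly $\dim\mathcal M+1$ pivots. A band of width $p$ together with the pair $(1,n)$ attains this number (Theorem 3.4). We characterize all such sets on the sphere and extend the construction to other manifolds.
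- We prove that RCD on these pivots drives the gradient to zero from every initial point. On nondegenerate Procrustes and PCA problems, it converges linearly to the global optimum from almost every initial point.

## 2. Preliminaries

**Givens coordinates.** Let $H_{ij}=e_ie_j^\top-e_je_i^\top$, and let $G_{ij}(t)=\mathrm{expm}(tH_{ij})$ be the Givens rotation. Define

$$\Theta(X,\Xi)=\Xi X^\top-X\Xi^\top,\qquad \Theta_f(X)=\Theta(X,\nabla f(X)).$$

The coordinate derivative for the pivot $(i,j)$ is $\theta_{ij}(X)=\langle\nabla f(X),H_{ij}X\rangle=[\Theta_f(X)]_{ij}$.

For $X\in\mathrm{St}(n,p)$, put $P_X=I_n-XX^\top$. The linear map $\Theta(X,\cdot)$ has kernel $\{XS:S\in\mathrm{Sym}(p)\}$, which is the normal space, and image

$$\mathcal V_X=\{W\in\mathrm{Skew}(n):P_XWP_X=0\}.$$

Both facts can be read off at $X=[I_p;0]$. Thus $\mathcal V_X$ is a copy of the cotangent space, and $X$ is critical if and only if $\Theta_f(X)=0$.

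**Related works.** Appendix A discusses earlier algorithms and the sources of the tools we use.

**Notations.** We take $n\geq 2$ and set

$$q=n-p,\qquad c=\binom{p+1}2,\qquad d=np-c=\binom n2-\binom q2.$$

A pivot set $E$ is the edge set of a graph on $[n]$, and $W|_E$ lists the entries of $W$ indexed by $E$. We write $X^\perp$ for the range of $P_X$, $[A,B]=AB-BA$, and $u\wedge v=uv^\top-vu^\top$. Objectives are $C^\infty$ on the ambient space. Dimensions of real sets are semialgebraic dimensions, with $\dim\emptyset=-\infty$.

## 3. Pivot Selection Framework

Call $X$ *spurious* for $(f,E)$ if $\theta_{ij}(X)=0$ for all $(i,j)\in E$ but $\mathrm{grad}f(X)\ne0$. RCD restricted to $E$ never leaves such a point. If objective and basis are both chosen adversarially, no pivot can be spared.

**Proposition 3.1.** *If $E$ omits a pivot, then some linear objective on $\mathrm{St}(n,p)$ has a spurious point.*

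We therefore allow one random choice before the algorithm starts.

- A *rotation* replaces $f$ by $f_Q(X)=f(QX)$ with $Q\in\mathcal O(n)$. This is the same problem written in another basis.
- A *tilt* replaces $f$ by $f+\langle C,\cdot\rangle$, where $C$ may be arbitrarily small.

Both are governed by the set

$$\mathcal Z_E=\{(X,W):X\in\mathrm{St}(n,p),\ W\in\mathcal V_X\setminus\{0\},\ W|_E=0\},$$

since $X$ is spurious exactly when $(X,\Theta_f(X))\in\mathcal Z_E$.

**Definition 3.2.** The set $E$ is *sufficient* if $\dim\mathcal Z_E<d$.

**Theorem 3.3 (Dichotomy).** *If $E$ is sufficient, then for every objective $f$ on $\mathrm{St}(n,p)$:*

1. *for Haar-almost every $Q\in\mathcal O(n)$, the objective $f_Q$ has no spurious point;*
2. *for Lebesgue-almost every $C\in\mathbb R^{n\times p}$, the objective $f+\langle C,\cdot\rangle$ has no spurious point.*

*If $E$ is not sufficient, there is a polynomial $f_0$ of degree at most two such that every objective in a $C^2$-neighbourhood of $f_0$ has a spurious point. In particular, both statements fail for $f_0$.*

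The second statement is a dimension count. The first needs more, because rotations preserve the singular values of $\Theta_f$ and so cannot move gradients into general position. Its proof uses the symmetry of the Hessian.

Table 1 collects the resulting pivot counts. The proofs for this section are in Appendix B.

**Table 1.** Number of pivots per sweep.

| Manifold | Han et al. (2024) | This paper | Randomization | Proved minimal |
|---|---|---|---|---|
| Stiefel, $p\le n-2$ | $\binom n2$ | $\dim\mathcal M+1$ | rotation or tilt | yes |
| Grassmann, $p\le n/2$, $n\ge3$ | $\binom n2$ | $\dim\mathcal M+\binom p2+1$ | rotation | no |
| Sphere, $n\ge3$ | $\binom n2$ | $n$ | rotation or tilt | yes |
| Generalized hyperbolic, $p\le n-2$ | $\binom n2$ | $\dim\mathcal M+1$ | tilt | no |
| Symplectic, $p<n$ | $n(2n+1)$ | $\dim\mathcal M+1$ | tilt | no |

### 3.1. Pivots on Stiefel manifold

**Choice of pivots.** We keep a band and one corner:

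$$E_\star=\{(i,j):1\le j-i\le p\}\cup\{(1,n)\}.$$

**Theorem 3.4.** *Let $1\le p\le n-2$. The set $E_\star$ has $d+1$ pivots and is sufficient. No set of at most $d$ pivots is sufficient.*

When $p\ge n-1$, the $\binom n2=d$ directions form a basis at every point, and all of them are needed.

**Cost of a sweep.** The updates in $E_\star$ cost $O(np^2)$ in total, apart from gradient evaluations. If the rows are stored around a ring, each interacts with at most $2p$ others, all within distance $p$.

*Remark 3.5.* The vectors $H_{ij}X$ are the rows of the hyperconnectivity matrix of Kalai (1985). Spanning the tangent space at a generic point is thus a known matroid condition. Sufficiency is strictly stronger for $p\le n-2$, since by Theorem 3.4 no basis of that matroid is sufficient.

### 3.2. Pivots on Grassmann manifold

An objective on $\mathrm{Gr}(n,p)$ is an objective on $\mathrm{St}(n,p)$ satisfying $f(XO)=f(X)$ for $O\in\mathcal O(p)$. Rotations preserve this invariance. As Theorem 3.3(1) holds for every objective, it applies without change. Taking orthogonal complements commutes with rotations, so the band width may be taken to be $\min(p,n-p)$.

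### 3.3. Pivots on sphere manifold

A graph is *1-tough* (Chvátal, 1973) if, whenever deleting a vertex set $T$ leaves $\kappa\ge2$ components, we have $\kappa\le|T|$.

**Theorem 3.6.** *For $p=1$ and $n\ge3$, a pivot set is sufficient if and only if its graph is 1-tough. The smallest sufficient sets are exactly the Hamiltonian cycles.*

Recognizing 1-tough graphs is coNP-complete (Bauer et al., 1990). Deciding sufficiency is therefore coNP-complete already on the sphere.

### 3.4. Pivots on hyperbolic and symplectic manifolds

Consider a nonempty manifold

$$\mathcal M=\{X\in\mathbb R^{N\times m}:X^\top JX=J_0\},$$

where $J$ and $J_0$ are invertible, $J^\top=\varepsilon J$, $J_0^\top=\varepsilon J_0$, and $\varepsilon=\pm1$. Its dimension is $Nm-m(m+\varepsilon)/2$. The case $\varepsilon=1$ includes generalized hyperbolic manifolds of any signature. The case $\varepsilon=-1$, $(N,m)=(2n,2p)$ includes the symplectic manifold. The directions of Han et al. (2024) are $B_{ij}=(e_ie_j^\top-\varepsilon e_je_i^\top)JX$, with $\theta_{ij}=\langle\nabla f(X),B_{ij}\rangle$.

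**Choice of pivots.** Let $\mathcal T=\{1,\dots,m\}$ if $\varepsilon=1$, and $\mathcal T=\{0,\dots,m-1\}$ if $\varepsilon=-1$. Put $w=\max\mathcal T$ and

$$E_\star=\{(i,j):j-i\in\mathcal T\}\cup\{(1,N)\}.$$

**Theorem 3.7.** *Let $N\ge w+2$. Then $|E_\star|=\dim\mathcal M+1$. For every $f$ and almost every $C$, the objective $f+\langle C,\cdot\rangle$ has no spurious point for $E_\star$.*

*Remark 3.8.* The lower bound of Theorem 3.4 does not extend to the hyperboloid. There, the $n-1$ directions $x_je_1+x_1e_j$ of the time-cyclic rule of Han et al. (2024) form a basis everywhere, because $|x_1|\ge1$.

## 4. Algorithm and Analysis

**RCD on a pivot set.** Algorithm 1 is cyclic RCD with a restricted index set and one randomization at the start.

> **Algorithm 1.** Input: $f$, an ordered pivot set $E$, a stepsize $\eta$, and $X_0\in\mathrm{St}(n,p)$.
> 1. Draw $Q$ and set $g=f_Q$, or draw $C$ and set $g=f+\langle C,\cdot\rangle$.
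> 2. For $k=0,1,\dots$, start from $X=X_k$. For each $(i,j)\in E$ in order, set $X\leftarrow G_{ij}(-\eta[\Theta_g(X)]_{ij})X$. Call the result $X_{k+1}$.

After a rotation, the iterates for the original problem are $QX_k$.

**Convergence.** Let $L>0$ be an upper bound for $2\|\nabla^2g\|_{\rm op}+2\|\nabla g\|_2$ on $\mathrm{St}(n,p)$, and let $0<\eta<1/L$. For $g=f_Q$, the constant $L$ can be chosen independently of $Q$.

**Theorem 4.1.** *Let $E$ be sufficient, and consider the following statements.*

1. *For every $X_0$, $\mathrm{grad}\,g(X_k)\to0$.*
2. *There is $\gamma>0$ with $\|\Theta_g(X)|_E\|^2\ge\gamma\|\mathrm{grad}\,g(X)\|^2$ on the whole manifold, and*
$$\min_{0\le k<K}\|\mathrm{grad}\,g(X_k)\|^2\le\frac{2|E|^2\,(g(X_0)-\min g)}{\eta\gamma K}.$$
3. *For every $X_0$, the iterates converge R-linearly to a critical point. For almost every $X_0$, the limit is a local minimizer.*

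*For $g=f_Q$ and almost every $Q$, statement 1 holds. If the critical points of $f$ are nondegenerate, so do statements 2 and 3. The same is true on $\mathrm{Gr}(n,p)$, with nondegeneracy and convergence understood there.*

*For $g=f+\langle C,\cdot\rangle$ on $\mathrm{St}(n,p)$ and almost every $C$, all three statements hold for arbitrary $f$.*

If $E$ is not sufficient, Theorem 3.3 shows that even statement 1 fails on an open set of objectives.

**Complexity.** The constant $\gamma$ depends on $g$ and $E$, and we do not bound it. Theorem 4.1 therefore does not show that cheaper sweeps give a lower total cost. A tilt has negligible overhead. A rotation costs two multiplications by $Q$ per gradient, unless it can be absorbed into the data, as it can in the next section.

## 5. Orthogonal Procrustes and PCA

The Procrustes objective is $-\langle M,X\rangle$ on $\mathrm{St}(n,p)$. The PCA objective is $-\mathrm{tr}(X^\top AX)$ on $\mathrm{Gr}(n,p)$, with $A$ symmetric. A rotation replaces $M$ by $Q^\top M$ and $A$ by $Q^\top AQ$.

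**Corollary 5.1.** *Let $p\le n-2$. Suppose that $M$ has $p$ distinct positive singular values, or that $A$ has distinct eigenvalues, respectively. For almost every $Q$ and almost every $X_0$, Algorithm 1 with $E=E_\star$ converges R-linearly to the global minimizer of $f_Q$.*

## 6. Conclusion

After one random change of basis, the number of fixed row pivots needed on $\mathrm{St}(n,p)$, $p\le n-2$, is exactly the dimension plus one. The exact numbers for the Grassmann and symplectic manifolds remain open. So does the trade-off between additional pivots and the constant $\gamma$.

## A. Related works

**Coordinate methods.** Shalit and Chechik (2014) use Givens coordinates on $\mathcal O(n)$, where there is no redundancy. Gutman and Ho-Nguyen (2023) update columns of a Stiefel matrix, so each step involves all rows. Yuan (2023) and Han et al. (2025) update small sets of rows chosen anew at each step. For a linear sum constraint, pair updates along any connected graph suffice (Necoara et al., 2017). We know of no earlier treatment of a fixed sparse graph of row pivots under orthogonality constraints.

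**Ideals of graphs.** The equations $\Theta(Y,\Xi)|_E=0$ generate the skew variant of the Lovász–Saks–Schrijver ideals of Conca and Welker (2019). The weight argument in Lemma B.6(a) is an instance of their technique. For $p=1$, these are the binomial edge ideals of Herzog et al. (2010), and the dimension count behind Theorem 3.6 is known (Banerjee and Núñez-Betancourt, 2017, Proposition 3.1). What is new in that theorem is the equivalence with the absence of spurious points.

**Genericity and topology.** Generic tilts are a classical device (Spingarn and Rockafellar, 1979). Theorem 3.3(1) resembles the theorem of Kleiman (1974), whose transitivity hypothesis fails here. The form $b$ below is the Kirillov–Kostant–Souriau form. Counting zeros of bilinear systems modulo two goes back to Hopf and Stiefel.

## B. Additional developments and proofs for Section 3

We use standard facts on semialgebraic sets (Bochnak et al., 1998):

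- They have finite partitions into smooth semialgebraic manifolds.
- If $\mathcal A\neq\emptyset$, then $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$.
- If all nonempty fibres of a semialgebraic map have dimension at least (at most) $j$, then the dimension of the domain is at least (at most) $j$ plus that of the image.

### B.1. The dichotomy

*Proof of Proposition 3.1.* Let $(i,j)\notin E$. Let the columns of $X$ be distinct standard basis vectors, one of them $e_i$, and put $\Xi=H_{ij}X$. Then

$$\Theta(X,\Xi)=([XX^\top]_{ii}+[XX^\top]_{jj})H_{ij}\ne0.$$

So $X$ is spurious for $\langle\Xi,\cdot\rangle$. ∎

Theorem 3.3(1) rests on four lemmas. For $1\le k\le p$, set

$$l=\min(k,q),\qquad\sigma_k=\binom l2+k(q-l),$$

and let $\Sigma_k$ be the set of $W\in\mathrm{Skew}(n)$ of rank $2k$ with $W|_E=0$. We regard $W$ as the form $u^\top Wv$, which makes $\mathbb R^n/\ker W$ a symplectic space of dimension $2k$.

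**Lemma B.1.** *If $E$ is sufficient, then $\dim\Sigma_k<\sigma_k$.*

*Proof.* For $W\in\Sigma_k$, we have $(X,W)\in\mathcal Z_E$ exactly when $X^\perp$ is isotropic for $W$. The isotropic $l$-subspaces of $\mathbb R^n/\ker W$ form a manifold of dimension $l(2k-l)-\binom l2$. Each has a preimage in $\mathbb R^n$ of dimension $n-2k+l\ge q$. The $q$-subspaces of that preimage which map onto the given $l$-subspace form a nonempty open set of dimension $q(p-2k+l)$.

Since $l=k$ or $l=q$, these two dimensions sum to $pq-\sigma_k$. Choosing the frame $X$ for a given $X^\perp$ adds $\binom p2$. So the fibre of $\mathcal Z_E$ over $W$ has dimension at least $d-\sigma_k$, and

$$\dim\Sigma_k+d-\sigma_k\le\dim\mathcal Z_E<d.\qquad∎$$

Given $W$, define an alternating form on $\mathrm{Skew}(n)$ by

$$b(A,B)=\langle W,[A,B]\rangle=\langle[W,A],B\rangle.$$

Its radical consists of the skew matrices commuting with $W$.

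**Lemma B.2.** *Let $W=\Theta_g(X)$. Suppose that two pairs of skew matrices $(A,B)$ and $(A',B')$ both solve*

$$\mathrm D\Theta_g(X)[(A+B)X]=[A,W].\tag{2}$$

*Then $b(A,A')=b(B,B')$.*

*Proof.* For skew $S$ and $S'$, differentiate $\langle\Theta_g(X),S'\rangle=2\langle\nabla g(X),S'X\rangle$ along $SX$:

$$\langle\mathrm D\Theta_g(X)[SX],S'\rangle=2\nabla^2g(X)[SX,S'X]+2\langle\nabla g(X),S'SX\rangle.$$

The Hessian is symmetric, so

$$\langle\mathrm D\Theta_g(X)[SX],S'\rangle-\langle\mathrm D\Theta_g(X)[S'X],S\rangle=-b(S,S').$$

Take $S=A+B$ and $S'=A'+B'$. By (2), the last identity becomes $b(S,S')=b(A,S')+b(S,A')$. Expanding $b(B,B')=b(S-A,S'-A')$ now gives $b(A,A')$. ∎

**Lemma B.3.** *Let $W\in\mathcal V_X$ have rank $2k>0$. Put $R=X^\perp\cap\ker W$ and*

$$\mathfrak k=\{B\in\mathrm{Skew}(n):P_X[W,B]P_X=0,\ [W,B]R=0\}.$$

*Then $\mathrm{rank}(b|_{\mathfrak k})\le\mathrm{rank}(b)-2\sigma_k$.*

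*Proof.* Extend a basis $v_1,\dots,v_{q-r}$ of $R$ by $u_1,\dots,u_r$ to a basis of $X^\perp$. The classes of the $u_i$ in $\mathbb R^n/\ker W$ are independent and span an isotropic subspace, so $r\le l$. Add $u_{r+1},\dots,u_k$ so that the classes of $u_1,\dots,u_k$ span a Lagrangian subspace. All the $u_i$ and $v_j$ together are independent. Their span $\mathcal L$ is isotropic for $W$, and $\mathcal L\cap\ker W=R$.

Let $\mathfrak n$ be spanned by the $u_i\wedge u_j$ with $i<j\le r$ and by all the $u_i\wedge v_j$. Then

$$\dim\mathfrak n=\binom r2+k(q-r)\ge\sigma_k,$$

because this expression is nonincreasing in $r$ for $r\le k$. We check three properties, using $b(B,u\wedge v)=2u^\top[W,B]v$.

- By the definition of $\mathfrak k$, we have $b(\mathfrak k,\mathfrak n)=0$.
- Each $Z\in\mathfrak n$ has range in $\mathcal L$. For $u,v\in\mathcal L$, this gives $u^\top[W,Z]v=u^\top W(Zv)+(Zu)^\top Wv=0$. So $b(\mathfrak n,\mathfrak n)=0$.
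- Suppose $Z\in\mathfrak n$ commutes with $W$. Then $WZ^2=ZWZ=0$, and hence $WZ=0$, since $Z$ and $Z^2$ have the same range. The range of $Z$ thus lies in $R$, so $Z$ is a combination of the $v_i\wedge v_j$. This forces $Z=0$.

Therefore $\mathfrak n$ embeds as an isotropic subspace of the symplectic space $\mathrm{Skew}(n)/\mathrm{rad}(b)$, and $\mathfrak k$ maps into its $b$-orthogonal space. On that space, the form has rank $\mathrm{rank}(b)-2\dim\mathfrak n$. ∎

**Lemma B.4.** *Let $h:\mathcal P\to\mathbb R^s$ and $\pi:\mathcal P\to\mathcal Q$ be smooth maps of manifolds. Suppose that at no zero of $h$ does $\mathrm D\pi$ map $\ker\mathrm Dh$ onto the tangent space of $\mathcal Q$. Then $\pi(h^{-1}(0))$ has measure zero.*

*Proof.* For $I\subseteq[s]$, let $\mathcal P_I$ be the manifold on which the $h_i$, $i\in I$, vanish and have independent differentials. Each zero of $h$ lies on some $\mathcal P_I$ whose tangent space there is $\ker\mathrm Dh$. It is then a critical point of $\pi|_{\mathcal P_I}$. Apply Sard's theorem to these finitely many maps. ∎

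*Proof of Theorem 3.3.*

**Rotations.** Partition $\mathcal Z_E$ into finitely many smooth manifolds on which $\mathrm{rank}\,W=2k$ and $\dim R$ are constant. Here $1\le k\le p$. For one such piece $\mathcal N$, define

$$h(Q,X,W)=\Theta_{f_Q}(X)-W=Q^\top\Theta_f(QX)Q-W$$

on $\mathcal O(n)\times\mathcal N$. By Lemma B.4, it is enough to show that at a zero of $h$, the kernel of $\mathrm Dh$ does not project onto $T_Q\mathcal O(n)$.

Suppose it does. The map $(X,W)\mapsto W$ sends $\mathcal N$ into $\Sigma_k$, so by Lemma B.1 its differential has rank less than $\sigma_k$. Consequently

$$\mathfrak a=\{A\in\mathrm{Skew}(n):(QA,\dot X,0)\in\ker\mathrm Dh\text{ for some }\dot X\}$$

has codimension less than $\sigma_k$.

Take such a kernel vector. Locally on $\mathcal N$, choose a smooth matrix $V$ whose columns are an orthonormal basis of $R$. The block matrix $(X\ \,V)$ has orthonormal columns, so $\dot X=BX$ and $\dot V=BV$ for one skew matrix $B$. Differentiate $WV=0$ and $P_XWP_X=0$, using $\dot W=0$ and $\dot P_X=[B,P_X]$. This gives $[W,B]V=0$ and $P_X[W,B]P_X=0$, so $B\in\mathfrak k$. Moreover, the vanishing of $\mathrm Dh$ on this vector is exactly (2) for $g=f_Q$.

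These conditions are linear in $(A,B)$, so we can choose $B$ as a linear function of $A\in\mathfrak a$. Lemmas B.2 and B.3 then give

$$\mathrm{rank}(b|_{\mathfrak a})\le\mathrm{rank}(b|_{\mathfrak k})\le\mathrm{rank}(b)-2\sigma_k.$$

But restricting a bilinear form to a subspace of codimension $j$ lowers its rank by at most $2j$. This contradicts $\mathrm{codim}\,\mathfrak a<\sigma_k$.

**Tilts.** The set $\mathcal Z_E^+=\{(X,\Xi):(X,\Theta(X,\Xi))\in\mathcal Z_E\}$ has dimension $\dim\mathcal Z_E+c<np$. The tilts with a spurious point form its image under the smooth map $(X,\Xi)\mapsto\Xi-\nabla f(X)$. This image has measure zero.

**Converse.** Suppose $\mathcal Z_E$ contains a smooth $d$-dimensional manifold through $(X_0,W_0)$. Near $X_0$, use the chart $u\in\mathbb R^d$ obtained by projecting $X-X_0$ onto the tangent space. Let $v$ be the corresponding cotangent coordinates. Parameterize the manifold as $(u(s),v(s))$, with $s=0$ at $(X_0,W_0)$. The square matrices $U=\mathrm Du(0)$ and $V=\mathrm Dv(0)$ have no common nonzero kernel vector.

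Choose a symmetric $H$ maximizing the rank of $T=V-HU$. Suppose $T$ is singular, with $Ta=0$ and $a'^\top T=0$ for nonzero $a,a'$. Then $Ua\ne0$. Pick $y$ with $y^\top Ua\ne0$ and $y^\top a'\ne0$. Now $y$ is outside the range of $T$, and $U^\top y$ is outside the range of $T^\top$. Replacing $H$ by $H+yy^\top$ therefore raises the rank, a contradiction. So $T$ is invertible.

Let $f_0=v(0)^\top u+\frac12u^\top Hu$, a polynomial of degree at most two in $X$. For $f=f_0$, the map $s\mapsto v(s)-\nabla_uf(u(s))$ vanishes at $0$ with invertible derivative $T$. It therefore has a zero for every $f$ that is $C^2$-close to $f_0$. Each such zero gives a spurious point. ∎

### B.2. Stiefel manifold

We first remove the constraint. For $z=(Y,\Xi)\in\mathbb R^{n\times p}\times\mathbb R^{n\times p}$, define

$$\mathcal Y_E=\{z:\Theta(z)\ne0,\ \Theta(z)|_E=0\}.$$

**Lemma B.5.** *Every $z$ is a limit of pairs with the same value of $\Theta$ and with $\mathrm{rank}\,Y=p$. Moreover, $E$ is sufficient if and only if $\dim\mathcal Y_E<2np-d$.*

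*Proof.* In terms of columns, $\Theta(z)=\sum_a\xi^a\wedge y^a$. This is unchanged when $Y$ and $\Xi$ are multiplied on the right by the same orthogonal matrix. If $\mathrm{rank}\,Y<p$, we may therefore assume $y^p=0$.

- If $\xi^p$ is outside the range of $Y$, replace $y^p$ by $t\xi^p$.
- Otherwise write $\xi^p=\sum_{a<p}\alpha_ay^a$ and pick $u$ outside the range of $Y$. Replace $y^p$ by $tu$, and $\xi^a$ by $\xi^a+t\alpha_au$ for $a<p$.

For any $t\ne0$, either change preserves $\Theta$ and raises the rank of $Y$. Repeating with small $t$ proves the first claim.

A full-rank $Y$ has a unique polar decomposition $Y=XS$, and $\Theta(XS,\Xi)=\Theta(X,\Xi S)$. So the full-rank part of $\mathcal Y_E$, which is dense, is in semialgebraic bijection with $\mathcal Z_E^+\times\{S\succ0\}$. Hence $\dim\mathcal Y_E=\dim\mathcal Z_E+2c$. Finally, $d+2c=2np-d$. ∎

The next lemma uses $m,\varepsilon,\mathcal T,w$ from Section 3.4. Note that $w\ge1$, since $m$ is even when $\varepsilon=-1$. For rows $z_i=(y_i,\xi_i)\in\mathbb C^{2m}$, let

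$$\beta(z_i,z_j)=\xi_i^\top y_j-\varepsilon\,y_i^\top\xi_j.$$

This form is nondegenerate, and it is either alternating or symmetric.

**Lemma B.6.** *For $N\ge w+1$, let $\mathcal B_N\subset(\mathbb C^{2m})^N$ be defined by $\beta(z_i,z_j)=0$ for $j-i\in\mathcal T$.*

*(a) Every irreducible component of $\mathcal B_N$ has dimension $\delta_N=Nm+m(m+\varepsilon)/2$.*

*(b) If $\beta(z_1,z_N)$ vanishes identically on a component, then so does every $\beta(z_i,z_j)$.*

*Proof.* (a) There are $2Nm-\delta_N$ equations. Index the coordinates of $y_i$ and $\xi_i$ by $t\in\mathcal T$. Give $y_{it}$ the weight $-2ti$ and $\xi_{it}$ the weight $2ti-t^2$.

For $s=j-i\in\mathcal T$, the monomial $y_{it}\xi_{jt}$ has weight $s^2-(t-s)^2$, and $\xi_{it}y_{jt}$ has weight $s^2-(t+s)^2$. The initial form of $\beta(z_i,z_j)$ is thus a nonzero multiple of $y_{is}\xi_{i+s,s}$. These monomials are pairwise coprime. Homogeneous polynomials whose initial forms are a regular sequence are themselves a regular sequence (Conca and Welker, 2019, Proposition 2.4). This proves (a).

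(b) On $\mathcal B_N$, we have $\beta(z_i,z_j)=0$ whenever $|i-j|\le w$. This settles $N=w+1$. Let $N\ge w+2$ and argue by induction.

Let $\mathcal C$ be the component, and take $z\in\mathcal C$ lying on no other component. Such points are dense in $\mathcal C$. Freeze $z_2,\dots,z_{N-1}$. The first and last rows then vary independently in sets $F_1,F_N\subset\mathbb C^{2m}$, each defined by $m$ equations. Let $K_1\ni z_1$ and $K_N\ni z_N$ be any irreducible components of these sets. Each has dimension at least $m$.

The set $K_1\times\{(z_2,\dots,z_{N-1})\}\times K_N$ is irreducible and contains $z$, so it lies in $\mathcal C$. Hence the linear spans of $K_1$ and $K_N$ are $\beta$-orthogonal, and their dimensions sum to at most $2m$. It follows that $K_1$ and $K_N$ are linear subspaces of dimension exactly $m$.

Translations by multiples of $z_2$ preserve $F_1$. Indeed, $z_2$ is orthogonal to $z_2,\dots,z_{w+1}$ and to every point of $F_1$. These translations form a connected group, so they preserve $K_1$. Thus $z_2\in K_1$ and $\beta(z_2,z_N)=0$. By density, this equation holds on all of $\mathcal C$.

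Now delete the first row. The fibre of this projection of $\mathcal C$ has local dimension $m$ at $z$. The closure of the image therefore has dimension at least $\delta_N-m=\delta_{N-1}$. By (a), it is a component of $\mathcal B_{N-1}$, and its first and last rows are orthogonal.

By induction, $\beta(z_i,z_j)=0$ on $\mathcal C$ for $i,j\ge2$. Reversing the order of the rows gives the same for $i,j\le N-1$. The remaining pair $(1,N)$ is the hypothesis. ∎

*Proof of Theorem 3.4.*

**Upper bound.** The band has $\sum_{s=1}^p(n-s)=d$ pivots and does not contain $(1,n)$. Apply Lemma B.6 with $(N,m,\varepsilon)=(n,p,1)$, so that $\beta(z_i,z_j)=[\Theta(z)]_{ij}$.

A point of $\mathcal Y_{E_\star}$ lies on a component of $\mathcal B_n$ on which $\Theta$ is not identically zero. By part (b), the equation $\beta(z_1,z_n)=0$ cuts out a proper subvariety of that component. So $\mathcal Y_{E_\star}$ consists of real points of a complex variety of dimension less than $\delta_n=2np-d$. Lemma B.5 shows that $E_\star$ is sufficient.

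**Lower bound.** Supersets of sufficient sets are sufficient, so suppose that $E$ is sufficient and $|E|=d$. We show that the polynomial

$$\chi_E=\prod_{(i,j)\in E}(t_i+t_j)\in\mathbb F_2[t_1,\dots,t_n]$$

is the same for all such $E$.

*Step 1: exceptional zeros.* Put $\Phi_E(z)=\Theta(z)|_E\in\mathbb R^d$ and $\mathcal I=\{z:\Theta(z)=0\}$. Then $\Phi_E^{-1}(0)=\mathcal I\cup\mathcal Y_E$. Let $\mathcal D_E$ be the set of $X\in\mathrm{St}(n,p)$ at which the directions $H_{ij}X$, $(i,j)\in E$, fail to span the tangent space. It is the projection of $\mathcal Z_E$, so $\dim\mathcal D_E<d$.

The part of $\mathcal I$ with $\mathrm{rank}\,Y=p$ consists of the pairs $(Y,YS)$ with $S$ symmetric. It has dimension $np+c=2np-d$. By Lemma B.5, the rest of $\mathcal I$ lies in its frontier and has smaller dimension. The pairs in $\mathcal I$ for which the polar factor of $Y$ lies in $\mathcal D_E$ also form a set of smaller dimension. At every other point of $\mathcal I$, the $d$ directions are independent, so the derivative of $\Phi_E$ with respect to $\Xi$ is onto.

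Let $\mathcal R_E$ be the set of zeros of $\Phi_E$ that lie outside $\mathcal I$ or at which $\mathrm D\Phi_E$ is not onto. By the above and Lemma B.5, $\mathcal R_E$ has codimension greater than $d$ in $\mathbb R^{2np}$.

*Step 2: generic slices.* Fix nonnegative integers $a_1,\dots,a_n$ with sum $d$. For matrices $\Lambda_i\in\mathbb R^{2p\times(a_i+1)}$ and unit vectors $u_i\in\mathbb R^{a_i+1}$, let $z_\Lambda(u)$ have rows $\Lambda_iu_i$.

For fixed $u$, the map $\Lambda\mapsto z_\Lambda(u)$ is linear and onto, and $u$ ranges over a manifold of dimension $d$. By Step 1, for almost every $\Lambda$ the image of $z_\Lambda$ avoids $\mathcal R_E$. Apply parametric transversality on the open set where $\mathrm D\Phi_E$ is onto. For almost every $\Lambda$, all zeros of $\Phi_E\circ z_\Lambda$ are then nondegenerate, and they form exactly the set $z_\Lambda^{-1}(\mathcal I)$.

*Step 3: parity.* The $(i,j)$ component of $\Phi_E\circ z_\Lambda$ is bilinear in $(u_i,u_j)$. So this map is a transverse section of

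$$\bigoplus_{(i,j)\in E}L_i\otimes L_j\quad\text{over}\quad\prod_i\mathbb{RP}^{a_i},$$

where $L_i$ is the hyperplane line bundle of the $i$-th factor.

A transverse section of a rank-$d$ bundle over a closed $d$-manifold has a number of zeros congruent, modulo two, to the top Stiefel–Whitney number (see Milnor and Stasheff, 1974). Here the cohomology ring is $\mathbb F_2[t_1,\dots,t_n]/(t_1^{a_1+1},\dots,t_n^{a_n+1})$, and the top class is $\chi_E$. The number of zeros is thus congruent to the coefficient of $\prod_it_i^{a_i}$ in $\chi_E$.

The set $\mathcal I$ does not depend on $E$. If $E'$ is another sufficient set of size $d$, choose $\Lambda$ that works for both sets. The two coefficients then agree. This holds for every $(a_i)$, so $\chi_E=\chi_{E'}$. Unique factorization gives $E=E'$.

Permuting the rows preserves sufficiency. Hence $E$ is invariant under all permutations of $[n]$, and is empty or complete. This is impossible, because $0<d<\binom n2$ when $p\le n-2$. ∎

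### B.3. Sphere manifold

*Proof of Theorem 3.6.* Here $z_i\in\mathbb R^2$, and $[\Theta(z)]_{ij}=0$ says that $z_i$ and $z_j$ are linearly dependent. Partition the solutions of $\Theta(z)|_E=0$ according to $T=\{i:z_i=0\}$.

Suppose deleting $T$ leaves $\kappa$ components. The vectors in each component lie on a common line, so this part has dimension $n-|T|+\kappa$. It misses $\mathcal Y_E$ if $\kappa\le1$, and meets $\mathcal Y_E$ in a dense subset if $\kappa\ge2$. By Lemma B.5, $E$ is sufficient exactly when $n-|T|+\kappa\le n$ whenever $\kappa\ge2$. This is 1-toughness.

A 1-tough graph on $n\ge3$ vertices is connected and has no cut vertex, so all its degrees are at least two. It thus has at least $n$ edges, with equality only for a cycle. Cycles are 1-tough. ∎

### B.4. Hyperbolic and symplectic manifolds

*Proof of Theorem 3.7.* Put $c'=m(m+\varepsilon)/2$. The band has $Nm-c'=\dim\mathcal M$ pivots and does not contain $(1,N)$.

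For $z=(Y,\Xi)=(JX,\nabla f(X))$, we have $\theta_{ij}=\beta(z_i,z_j)$. Since $Y$ has full column rank, all these numbers vanish exactly when $\Xi=JXS$ with $S^\top=\varepsilon S$. This is the Lagrange condition for criticality.

Let $\mathcal Y$ be the set of real $z$ for which $\beta(z_i,z_j)$ vanishes on $E_\star$ but not for all pairs. As in the upper bound of Theorem 3.4, Lemma B.6 gives $\dim\mathcal Y<Nm+c'$. Let

$$\mathcal Z^+=\{(X,\Xi):X\in\mathcal M,\ (JX,\Xi)\in\mathcal Y\}.$$

The map $(X,\Xi,T)\mapsto(JXT,\Xi T^{-\top})$ sends $\mathcal Z^+\times\mathrm{GL}(m)$ into $\mathcal Y$. Within a fibre, $T$ determines $(X,\Xi)$, and $T^\top J_0T$ is fixed. So a fibre has at most the dimension $m^2-c'$ of the isometry group of $J_0$. Therefore

$$\dim\mathcal Z^+\le\dim\mathcal Y-c'<Nm.$$

The tilts with a spurious point form the image of $\mathcal Z^+$ under $(X,\Xi)\mapsto\Xi-\nabla f(X)$, which has measure zero. ∎

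## C. Proofs for Sections 4 and 5

*Proof of Theorem 4.1.*

**Descent in one sweep.** Let $\Psi$ be the sweep map, and write $\theta_e$ for the coordinate derivatives of $g$. For pivots $e$ and $e'$,

$$|\mathrm D\theta_e(X)[H_{e'}X]|=\big|\nabla^2g(X)[H_eX,H_{e'}X]+\langle\nabla g(X),H_eH_{e'}X\rangle\big|\le L.\tag{3}$$

This uses $\|H_eX\|_F^2\le2$ and the fact that $H_eH_{e'}X$ has nuclear norm at most $2$.

Let $\vartheta_1,\dots,\vartheta_{|E|}$ be the derivatives used during a sweep from $X$. By (3) and $\eta L<1$, step $s$ lowers $g$ by at least $\eta\vartheta_s^2/2$ and changes each $\theta_e$ by at most $|\vartheta_s|$. Thus $|\theta_e(X)|\le\sum_s|\vartheta_s|$ for every $e\in E$. By Cauchy–Schwarz,

$$g(X)-g(\Psi(X))\ge\frac\eta2\sum_s\vartheta_s^2\ge\frac{\eta}{2|E|^2}\|\Theta_g(X)|_E\|^2.\tag{4}$$

**Statement 1.** By (4), $\Theta_g|_E$ vanishes at every limit point of the iterates. By Theorem 3.3, for almost every $Q$ or $C$, all such points are critical. Compactness gives $\mathrm{grad}\,g(X_k)\to0$.

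**Statement 2.** We first check that, for almost every $Q$ or $C$, the critical points of $g$ are nondegenerate and lie outside $\mathcal D_E$. As in Appendix B.2, $\mathcal D_E$ is the projection of $\mathcal Z_E$, so $\dim\mathcal D_E<d$.

- For a rotation, the finitely many critical points are $Q^\top X_*$, with $X_*$ critical for $f$. Each is uniformly distributed, so it avoids $\mathcal D_E$ almost surely.
- Almost every tilt is a Morse function (Guillemin and Pollack, 1974, Chapter 1, §7). A critical point $X\in\mathcal D_E$ requires $C=XS-\nabla f(X)$ with $S$ symmetric. Such $C$ form a smooth image of a set of dimension less than $d+c=np$.

Near each critical point, the selected directions span the tangent space, so the inequality defining $\gamma$ holds there with some positive constant. On the compact remainder, $\|\Theta_g|_E\|^2/\|\mathrm{grad}\,g\|^2$ is continuous, and it is positive because there are no spurious points. This gives $\gamma>0$. With $\alpha=\eta\gamma/(2|E|^2)$, inequality (4) yields

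$$g(X)-g(\Psi(X))\ge\alpha\|\mathrm{grad}\,g(X)\|^2.\tag{5}$$

Summing (5) over $k$ proves the stated bound.

**Statement 3.** By (4),

$$\|X_{k+1}-X_k\|_F^2\le2\eta^2|E|\sum_s\vartheta_s^2\le4\eta|E|\,(g(X_k)-g(X_{k+1})).\tag{6}$$

The steps tend to zero and there are finitely many critical points, so $X_k$ converges to one of them, say $X_*$. By nondegeneracy, $g(X)-g(X_*)=O(\|\mathrm{grad}\,g(X)\|^2)$ near $X_*$. By (5), the nonnegative sequence $g(X_k)-g(X_*)$ then decays geometrically. By (6), so do the steps, which proves R-linear convergence.

For the last claim, we use the following result of Lee et al. (2019). Suppose a $C^1$ self-map of a manifold has everywhere invertible differential. Then the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

Up to an isometry, the differential of one update is $U\mapsto U-\eta\,\mathrm D\theta_e(X)[U]\,H_eX$. Its determinant is $1-\eta\,\mathrm D\theta_e(X)[H_eX]$, which is positive by (3). So $\mathrm D\Psi$ is everywhere invertible.

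At a critical point $X_*$, let $T=\mathrm D\Psi(X_*)$, and let $\mathsf h$ be the Hessian quadratic form of $g$. Expanding (5) to second order and using nondegeneracy gives

$$\mathsf h(U)-\mathsf h(TU)\ge\alpha'|\mathsf h(U)|$$

for all tangent vectors $U$ and some $\alpha'>0$. If $X_*$ is not a local minimizer, choose $U$ with $\mathsf h(U)<0$. Then $\mathsf h(T^jU)\le(1+\alpha')^j\mathsf h(U)$ for all $j$, so $T$ has spectral radius greater than one. The cited result applies.

**Grassmann case.** For an invariant objective, $\Theta_g(XO)=\Theta_g(X)$ and $\Psi(XO)=\Psi(X)O$. The null set $\mathcal D_E$ is also invariant under $X\mapsto XO$. All objects above therefore descend to $\mathrm{Gr}(n,p)$, where the same argument applies. ∎

*Proof of Corollary 5.1.* By Theorems 3.4 and 4.1, it is enough to check that the critical points are nondegenerate and that every local minimizer is global.

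For Procrustes, a critical point satisfies $M=XS$ with $S$ symmetric, so $S^2=M^\top M$. The eigenvalues $s_a$ of $S$ are thus the singular values of $M$, up to sign. The Hessian form is $\mathrm{tr}(U^\top US)$. Since $n>p$, its eigenvalues are the $s_a$ and the $(s_a+s_b)/2$ with $a<b$, all of which are nonzero. They are all positive only if $S\succ0$, in which case $X$ is the polar factor of $M$ and is globally optimal.

For PCA, the critical points are spans of $p$ eigenvectors of $A$. The Hessian eigenvalues are $2(\lambda_a-\lambda_b)$, where $a$ is a selected index and $b$ is not. They are nonzero, and they are all positive only for the leading eigenspace. ∎
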